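# The Minimax Regret of Discounted MDPs with Feature Mapping, Including the Logarithm and the Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, He and Gu proved that learning a discounted linear kernel MDP with $d$ features from a single trajectory incurs regret $\Omega(d\sqrt T/(1-\gamma)^{1.5})$. Later work matched this bound up to logarithmic factors. We show that it is not the true order. For every $d\ge2$ and $\gamma\in(0,1)$, we construct linear kernel MDPs on which every algorithm has expected regret at least
$$(1-o(1))\,\frac{\gamma}{2\sqrt{1+\gamma}}\cdot\frac{(d-1)\sqrt{T\log T}}{(1-\gamma)^{1.5}} .$$
We also prove an upper bound that exceeds this expression by a factor of at most $(1+o(1))\min\{\sqrt{1+\gamma},\,1+7(d-1)^{-1/3}\}$. Hence the minimax regret is $\Theta(\gamma d\sqrt{T\log T}/(1-\gamma)^{1.5})$ after a polynomial burn-in. Its leading constant is determined within $\sqrt2$ in every dimension, and exactly as $d\to\infty$, uniformly in $\gamma$.

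## 1 Introduction

Feature mappings make reinforcement learning possible in state spaces that are too large to explore. A basic model is the linear kernel MDP, also called the linear mixture MDP, whose transition kernel is an unknown linear combination of $d$ known signed kernels. Zhou et al. (2021a) studied it in the discounted setting, with no generative model and no ergodicity assumption. Their algorithm UCLK has regret $\tilde O(d\sqrt T/(1-\gamma)^2)$, and a family of two-state MDPs gives their lower bound $\Omega(d\sqrt T/(1-\gamma)^{1.5})$. Zhou et al. (2021b) then showed that $1.5$ is the correct exponent.

These results do not determine the growth of the regret in $T$, even for $d=2$ and $\gamma=1/2$. The bound for UCLK grows like $\sqrt T\log T$, while the lower bound grows like $\sqrt T$ with a constant below $1/5000$. This leads to the following question:

> *What is the minimax regret of discounted linear kernel MDPs when nothing is hidden in $\tilde O(\cdot)$?*

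Our answer is expressed through the constant
$$c_\gamma=\frac{\gamma}{2\sqrt{1+\gamma}\,(1-\gamma)^{1.5}}.$$
We make two contributions.

- **A lower bound of $(1-o(1))\,c_\gamma(d-1)\sqrt{T\log T}$.** This improves the bound of Zhou et al. (2021a) by an unbounded factor. The construction uses the two freedoms of their setting: the state space may be arbitrarily large, and the trajectory is never restarted. The state records the history, so a known feature map can track the learner's posterior and charge a price for each unit of Fisher information.
- **An upper bound showing that the lower bound is essentially final.** It is larger by a factor of at most $\sqrt{1+\gamma}$, and by a factor of $1+O(d^{-1/3})$ for large $d$. We prove it for the Bayesian regret of posterior sampling under every finitely supported prior, and transfer it to the worst case by minimax duality. The main tool is a robust version of the posterior covariance.

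Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 recalls the algorithm that we analyze. Section 5 states the results, Section 6 gives the construction and the key lemmas, and Section 7 concludes. Complete proofs are in the appendices.

**Notation.** We write $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$ and $u_+=\max\{u,0\}$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants. Throughout,
$$p=d-1,\qquad H=\frac1{1-\gamma},\qquad v_\gamma=\frac1{4(1-\gamma^2)},\qquad\text{so that}\quad c_\gamma=\gamma H\sqrt{v_\gamma}.$$

## 2 Related Work

**Linear kernel MDPs.** The episodic model was studied by Modi et al. (2020), Jia et al. (2020) and Ayoub et al. (2020). Zhou et al. (2021b) obtained nearly minimax regret in the episodic and discounted settings by variance-weighted regression. Zhou and Gu (2022) gave horizon-free episodic bounds, and Goo and Hong (2026) proved nearly minimax Bayesian bounds for episodic posterior sampling. All of these leave logarithmic gaps. Zamir et al. (2026) address the logarithmic gap for tabular episodic MDPs. For our setting, we know of no lower bound of larger order than that of Zhou et al. (2021a), on whose two-state chain we build.

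**Logarithmic factors in linear bandits.** Li et al. (2019) discovered that a factor $\sqrt{\log T}$ is necessary in linear bandits with changing action sets. Theirs is the closest earlier lower bound. The action sets there are part of the unknown instance, whereas our learner knows the whole feature map in advance. Their bound also does not give a sharp constant. Dong and Van Roy (2018) and Hamidi and Bayati (2023) proved $O(d\sqrt{T\log T})$ Bayesian bounds for linear Thompson sampling. Our potential extends the log-determinant of the posterior covariance used in the latter paper, and has the form of an M-estimator of location and scatter (Maronna, 1976).

**Other tools.** The algorithm is due to Xu et al. (2024). Summing the variances of a value function goes back to Lattimore and Hutter (2012) and Azar et al. (2013). Our lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Trading Fisher information against a quadratic loss is familiar from dynamic pricing (Keskin and Zeevi, 2014). For minimax duality in regret analysis, see Lattimore and Szepesvári (2019).

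## 3 Preliminaries

Fix $d\ge2$ and $\gamma\in(0,1)$. We use the model and normalization of Zhou et al. (2021a).

**Definition 3.1.** An *instance* $\mathcal I$ consists of a countable state space $\mathcal S$, a finite action space $\mathcal A$, an initial state $s_1$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, and features $\phi(s'|s,a)\in\mathbb R^d$. For every $V:\mathcal S\to[0,1]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ must have Euclidean norm at most $\sqrt d$. The parameter set $\Theta$, assumed nonempty, consists of all $\theta$ with $\|\theta\|_2\le\sqrt d$ for which $\mathbb P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$ is a transition kernel.

The learner knows $\mathcal I$ but not the true parameter $\theta^*\in\Theta$. Its policy $\pi$ may be randomized and history dependent. Let $V^*_\theta$ be the optimal discounted value function under $\mathbb P_\theta$, and fix an optimal deterministic stationary policy $\pi_\theta$. We write $V^*,Q^*$ for the optimal value functions under $\theta^*$, and $V_t^\pi$ for the expected discounted return of $\pi$ from round $t$ given the history.

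**Definition 3.2.** Let $\Delta_t=V^*(s_t)-V^\pi_t\in[0,H]$ and $\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_t$. The minimax regret is
$$\mathfrak R(d,\gamma,T)=\sup_{\mathcal I}\ \inf_\pi\ \sup_{\theta^*\in\Theta}\ \mathbb E\,\mathrm{Regret}(T).$$

Let $g_t=V^*(s_t)-Q^*(s_t,a_t)\ge0$. The Bellman equation gives $\mathbb E\Delta_t=\mathbb Eg_t+\gamma\mathbb E\Delta_{t+1}$. Summing over $t$ gives
$$\mathbb E\,\mathrm{Regret}(T)\le H\sum_{t=1}^T\mathbb Eg_t+H^2.\tag{3.1}$$

The set $\Theta$ is convex, and it lies in an affine hyperplane because probabilities sum to one. For the upper bound we identify this hyperplane isometrically with $\mathbb R^p$. Let $x_h(s,a)\in\mathbb R^p$ be the corresponding projection of $\phi_h(s,a)$. Then, for $\theta,\theta'\in\Theta$,
$$[\mathbb P_\theta h-\mathbb P_{\theta'}h](s,a)=\langle\theta-\theta',x_h(s,a)\rangle .$$
Moreover, $\|x_h\|_2^2\le d$ for $h:\mathcal S\to[0,1]$, and $\Theta$ has diameter at most $2\sqrt d$.

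## 4 The Algorithm

Let $\nu_1$ be a finitely supported prior on $\Theta$, and let $\nu_t$ be the posterior given $s_1,a_1,\dots,s_t$.

> **Algorithm 1: Continuing posterior sampling (Xu et al., 2024).**
> Draw $\theta_1\sim\nu_1$. For $t=1,2,\dots$:
> 1. Take $a_t=\pi_{\theta_t}(s_t)$, observe $s_{t+1}$, and compute $\nu_{t+1}$.
> 2. Toss an independent coin. With probability $\gamma$, set $\theta_{t+1}=\theta_t$. Otherwise draw $\theta_{t+1}\sim\nu_{t+1}$.

The algorithm has no confidence sets and no tuning parameters. The ellipsoids of Section 6.1 appear only in its analysis.

## 5 Main Theory

For an accuracy $\eta\in(0,1/2]$, put
$$B=\frac{d}{\eta\gamma(1-\gamma)},\qquad A_{d,\gamma}=\min\Big\{\sqrt{1+\gamma},\ 1+7(d-1)^{-1/3}\Big\}.$$
Below, $C$ is a sufficiently large absolute constant. We begin with the upper bound.

**Theorem 5.1.** Let $T\ge B^{C/\eta}$. For every instance and every finitely supported prior, the Bayesian regret of Algorithm 1 is at most
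$$(1+\eta)\,A_{d,\gamma}\,c_\gamma(d-1)\sqrt{T\log T}.$$
For every instance, there is also a policy whose expected regret obeys this bound for all $\theta^*\in\Theta$.

**Remark 5.2.** The worst-case policy is randomized and comes from a duality argument. We make no claim about its computational cost.

Our main result is the lower bound.

**Theorem 5.3.** Let $T\ge B^{C/\eta}$. There is an instance with finitely many states and $(2\lceil10/\eta\rceil+1)^{d-1}$ actions on which every policy satisfies, for some $\theta^*\in\Theta$,
$$\mathbb E\,\mathrm{Regret}(T)\ge(1-\eta)\,c_\gamma(d-1)\sqrt{T\log T}.$$

**Remark 5.4.** With $\eta=1/2$, the two theorems determine $\mathfrak R$ up to absolute constants whenever $T$ exceeds a fixed polynomial in $d/(\gamma(1-\gamma))$. Letting $\eta\to0$ gives
$$1\le\liminf_{T\to\infty}\frac{\mathfrak R(d,\gamma,T)}{c_\gamma(d-1)\sqrt{T\log T}}\le\limsup_{T\to\infty}\frac{\mathfrak R(d,\gamma,T)}{c_\gamma(d-1)\sqrt{T\log T}}\le A_{d,\gamma}<\sqrt2 .$$
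The factor $A_{d,\gamma}$ tends to $1$ as $d\to\infty$, uniformly in $\gamma$. Thus $c_\gamma$ is the largest constant for which Theorem 5.3 can hold in all dimensions.

The logarithm does not depend on choosing the instance after $T$.

**Corollary 5.5.** For all $d,\gamma,\eta$, there is a single instance on which $\inf_\pi\sup_{\theta^*}\mathbb E\,\mathrm{Regret}(T)\ge(1-2\eta)c_\gamma(d-1)\sqrt{T\log T}$ for infinitely many $T$.

## 6 Proof Sketch of the Main Theory

### 6.1 Proof Sketch of Theorem 5.1

Here $\theta^*\sim\nu_1$, and sums run over $t\le T$. Let $\mathcal F_t$ be generated by all states, actions, coins and samples up to and including $s_t,\theta_t,a_t$. Given $\mathcal F_t$, the law of $\theta^*$ is $\nu_t$. We write $a\lesssim b$ if $a\le B^{O(1)}b$, with an exponent that does not depend on $C$. Define
$$V_t=V^*_{\theta_t},\qquad x_t=x_{V_t}(s_t,a_t),\qquad e_t=\gamma\langle\theta_t-\theta^*,x_t\rangle .$$

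**Lemma 6.1.** We have $\sum_t\mathbb Eg_t\le\sum_t\mathbb Ee_t+H$.

To control $e_t$, we fit an ellipsoid to the posterior. Put
$$\zeta=\frac{\eta}{8H},\qquad\lambda_0=\frac{\zeta}{dT},\qquad L=\log\frac{4d}{\lambda_0}+3,\qquad f(D)=\epsilon D+\frac\lambda2(D-p)_+^2 .$$
We use two choices of parameters, one for each term of $A_{d,\gamma}$.

| Choice | $\epsilon$ | $\lambda$ | $\beta$ | $K$ |
|---|---|---|---|---|
| (I) | $1$ | $\eta^2/p$ | $\eta$ | $1+5\eta^2$ |
| (II) | $p^{-1/3}$ | $\epsilon^2$ | $\epsilon\sqrt p$ | $1+5\epsilon$ |

In both cases $\eta^2/p\le\lambda\le\epsilon\le1$ and $\epsilon\ge1/p$. For $\mu\in\mathbb R^p$ and $\Lambda\succ0$, define
$$F_t(\mu,\Lambda)=-\log\det\Lambda+\lambda_0\operatorname{tr}\Lambda+\mathbb E_{\theta\sim\nu_t}f\big(\|\theta-\mu\|_\Lambda^2\big).$$
This function has compact sublevel sets. Let $(\mu_t,\Lambda_t)$ be a minimizer, $\Psi_t$ the minimum, and $\Gamma_t=\Lambda_t^{-1}$. Let $k(t)$ be the round at which $\theta_t$ was drawn, and put $W_t=\|\theta_t-\mu_{k(t)}\|^2_{\Lambda_{k(t)}}$.

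**Lemma 6.2.** Fix a history, and let $\theta\sim\nu_t$ and $D=\|\theta-\mu_t\|_{\Lambda_t}^2$. Then $\mu_t\in\Theta$ and, for all $x$,
$$\mathbb ED\le2p,\qquad\lambda\mathbb ED^2\le3p^2,\qquad|\mathbb E\langle x,\theta-\mu_t\rangle|\le\beta\|x\|_{\Gamma_t}.$$
Under (I), $\mathbb ED\le p$. Under (II), $\mathbb E(D-p)_+\le\epsilon p$. All these moment bounds for $D$ also hold, unconditionally, for $W_t$.

The bound under (II) is the reason for the quadratic term in $f$. With the ordinary covariance, $D$ has mean at most $p$ but may have a heavy tail, and large values of $W_t$ may coincide with large variances.

Let $\sigma_t^2$ be the variance of $V_t$ under $\mathbb P_{\mu_t}(\cdot|s_t,a_t)$, and define
$$\bar\sigma_t^2=\sigma_t^2+\zeta H^2,\qquad\omega_t=\sup_{h:\mathcal S\to[0,1]}\|x_h(s_t,a_t)\|_{\Gamma_t},\qquad\bar\omega=\frac{\zeta^2}{32p^2}.$$
The next lemma shows that the modified potential measures information at a loss of only the factor $K$.

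**Lemma 6.3.** We have $\sum_t\mathbb E\omega_t^2\le10pL$ and
$$\sum_t\mathbb E\Big[\mathbb 1\{\omega_t\le\bar\omega\}\,\|x_t\|^2_{\Gamma_t}/\bar\sigma_t^2\Big]\le KpL.$$

Call round $t$ *good* if $\omega_t\le\bar\omega$ and $\|\theta_t-\mu_t\|_{\Lambda_t}\le R_t$, where $R_t=(1+\eta)\sqrt{W_t}+\eta\sqrt p$.

**Lemma 6.4.** The expected number of rounds that are not good is $\lesssim L$.

**Lemma 6.5.** Let $Y_t=W_t$ for all $t$, or $Y_t=(W_t-p)_+$ for all $t$. For some $\mathcal E\lesssim T^{3/4}L^{1/4}$,
$$\sum_t\mathbb E\sigma_t^2\le v_\gamma T+\mathcal E,\qquad\sum_t\mathbb E[Y_t\sigma_t^2]\le(1+\gamma)v_\gamma\sum_t\mathbb EY_t+\mathcal E .$$

*Proof sketch of Theorem 5.1.* On good rounds, the conditional mean of $e_t$ is at most about $\gamma\sqrt{W_t}\|x_t\|_{\Gamma_t}$. By Cauchy–Schwarz and Lemma 6.3, the sum is at most about $\gamma(\sum_t\mathbb EW_t\sigma_t^2)^{1/2}(pL)^{1/2}$. Lemmas 6.2 and 6.5 bound the inner sum by about $(1+\gamma)pv_\gamma T$ under (I), and by about $(1+2\epsilon)pv_\gamma T$ under (II). Appendix A.1 gives the details.

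### 6.2 Proof Sketch of Theorem 5.3

We now construct the hard instance. Put
$$\delta=\frac\eta{10},\qquad N=\lceil H/\delta\rceil,\qquad Q=\lceil1/\delta\rceil,\qquad\sigma_0^2=\frac{1-\gamma^2}4,$$
$$J_*=T\Big(\frac{\delta^4\sigma_0}{4Np}\Big)^2,\qquad\Phi(J)=\sqrt{\log(1+J_*/J)} .$$
Time is divided into blocks of $N$ rounds. Let $T_k=T-(k-1)N$ be the number of rounds left when block $k$ starts. Let $m$ be the largest integer with $T_{m+1}\ge\delta^2T$.

**Parameter and prior.** The parameter is $\theta^*=(\theta,1)$ with $\theta\in[-1,1]^p$. The prior density of $\theta$ is $\nu_1(\theta)=\prod_i\cos^2(\pi\theta_i/2)$. In the lower bound, $\theta_i$ denotes a coordinate.

**States, actions and rewards.** Each round has a bit $z_t\in\{0,1\}$, with $z_1=0$, and the reward is $z_t$. For $t\le mN$, the state is the history $(z_1,a_1,\dots,z_t)$. Afterwards the state is just $z_t$. The action set is $\{j/Q:j\in\mathbb Z,\ |j|\le Q\}^p$.

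**Transitions.** The next bit equals $1$ with probability
$$\frac{1-\gamma}2+\gamma z_t+y_t .$$
We call $y_t$ the *tilt*. It is zero for $t>mN$, and is otherwise defined recursively over blocks.

Given a history up to round $t$, let $\nu_t$ be the density proportional to $\nu_1(\theta)$ times the product of the transition probabilities along that history. This is a function of the history alone, and it is the posterior under every policy. At the first round $t$ of block $k$, compute for each coordinate $i$
$$\mu_i=\mathbb E_{\nu_t}\theta_i,\qquad J_i=\mathbb E_{\nu_t}(\partial_i\log\nu_t)^2,\qquad\kappa_i=\frac{\sqrt{T_{k+1}}}{2\sigma_0J_i\Phi(J_i)},\qquad b_i=\frac1{2\kappa_i\sqrt{\delta J_i}} .$$
These numbers stay fixed during the block. Action $a_t$ then has tilt
$$y_t=\sum_{i=1}^p\big[x_{t,i}(\theta_i-\mu_i)-\kappa_ix_{t,i}^2\big],\qquad x_{t,i}=b_ia_{t,i}.\tag{6.1}$$

Without tilts, this is a two-state chain like that of Zhou et al. (2021a), with flip probability $(1-\gamma)/2$ in place of $1-\gamma$. With this choice, the one-step variance of its value function equals the constant $v_\gamma$ of Lemma 6.5.

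**Lemma 6.6.** The construction is an instance in the sense of Definition 3.1, and $[-1,1]^p\times\{1\}\subseteq\Theta$. For every history, action and $\theta\in[-1,1]^p$, we have $1\le J_i<\infty$ and $|y_t|\le\sigma_0^2\delta^2/(4N)$.

Let $y_k^*\ge0$ be the largest tilt available in block $k$ under the true parameter. Define
$$Z_k=(1-\delta)Ny_k^*-\sum_{t\in\text{block }k}y_t .$$

**Lemma 6.7.** Every policy satisfies $\mathbb E\,\mathrm{Regret}(T)\ge\frac{\gamma H}{1-\gamma^2}\big(\sum_{k=1}^m\mathbb EZ_k-1\big)$.

Now draw $\theta\sim\nu_1$, and let $\mathbb E_k$ condition on the history at the start of block $k$. Let $J_i'$ be the Fisher information of the posterior in coordinate $i$ after that block.

**Lemma 6.8.** We have
$$\mathbb E_kZ_k\ge\sum_{i=1}^p\Big[(1-6\delta)\sigma_0\big(\sqrt{T_k}-\sqrt{T_{k+1}}\big)\Phi(J_i)+\kappa_i\,\mathbb E_k\sum_{t\in\text{block }k}x_{t,i}^2\Big].$$

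The first term is the cost of not knowing $\theta_i$. The second is the cost of measuring it, and it pays for any decrease of $\Phi$.

**Lemma 6.9.** For each $i$,
$$\kappa_i\,\mathbb E_k\sum_{t\in\text{block }k}x_{t,i}^2\ge(1-6\delta)\sigma_0\sqrt{T_{k+1}}\,\big(\Phi(J_i)-\mathbb E_k\Phi(J_i')\big).$$

*Proof sketch of Theorem 5.3.* The last two lemmas show that $Z_k$ pays for the decrease of $\sigma_0\sqrt{T_k}\sum_i\Phi(J_i)$, whatever the learner does. This quantity starts near $\sigma_0p\sqrt{T\log T}$ and ends at a small fraction of that value. Appendix A.2 gives the details.

## 7 Conclusion

The minimax regret of discounted linear kernel MDPs grows like $\sqrt{T\log T}$, and its leading coefficient is $c_\gamma d\,(1+O(d^{-1/3}))$. In particular, only half of the logarithm in the bound for UCLK can be removed. Two questions remain open. The first is the exact constant for fixed $d$, where our bounds differ by a factor of at most $\sqrt{1+\gamma}$. The second is whether an explicit, efficient algorithm attains the constant in the worst case.

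## Appendix A. Proof of Main Theory

### A.1 Proof of Theorem 5.1

For $C$ large enough, the assumption on $T$ gives $L\le(1+\eta)\log T$ and $\mathcal E\le\eta v_\gamma T$. Also, $\zeta H^2=\eta H/8\le\eta v_\gamma$.

Goodness is $\mathcal F_t$-measurable. On a good round, Lemma 6.2 gives
$$\mathbb E[e_t|\mathcal F_t]\le\gamma(R_t+\beta)\|x_t\|_{\Gamma_t}.$$
On every round, $|e_t|\le H$. Lemmas 6.1, 6.3 and 6.4 and Cauchy–Schwarz therefore yield
$$\sum_t\mathbb Eg_t\le\gamma\sqrt{KpL}\,\Big(\sum_t\mathbb E(R_t+\beta)^2\bar\sigma_t^2\Big)^{1/2}+B^{O(1)}L.\tag{A.1}$$
By Minkowski's inequality, the square root of the sum is at most
$$(1+\eta)\Big(\sum_t\mathbb EW_t\bar\sigma_t^2\Big)^{1/2}+(\eta\sqrt p+\beta)\Big(\sum_t\mathbb E\bar\sigma_t^2\Big)^{1/2}.$$
Lemma 6.5 gives $\sum_t\mathbb E\bar\sigma_t^2\le(1+2\eta)v_\gamma T$.

Under (I), take $Y_t=W_t$. Since $\mathbb EW_t\le p$,
$$\sum_t\mathbb EW_t\bar\sigma_t^2\le(1+\gamma+2\eta)pv_\gamma T.$$
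The first term of (A.1) is then at most $(1+O(\eta))\sqrt{1+\gamma}\cdot\gamma p\sqrt{v_\gamma T\log T}$.

Under (II), take $Y_t=(W_t-p)_+$ and use $W_t\le p+Y_t$. Since $\mathbb EY_t\le\epsilon p$,
$$\sum_t\mathbb EW_t\bar\sigma_t^2\le(1+2\epsilon+4\eta)pv_\gamma T.$$
The same bound follows with $\sqrt{1+\gamma}$ replaced by
$$(\sqrt{1+2\epsilon}+\epsilon)\sqrt{1+5\epsilon}\le(1+2\epsilon)\sqrt{1+5\epsilon}\le1+7\epsilon.$$

The algorithm does not depend on the choice between (I) and (II), so both bounds hold. The terms $B^{O(1)}L$ in (A.1) and $H^2$ in (3.1) contribute at most $\eta c_\gamma\sqrt T$ to the regret. Hence $\sum_t\mathbb Eg_t\le\bar G$ for a number $\bar G$ that does not depend on the prior and satisfies
$$H\bar G+H^2\le(1+O(\eta))A_{d,\gamma}c_\gamma p\sqrt{T\log T}.$$
Dividing $\eta$ by an absolute constant and enlarging $C$ proves the Bayesian claim.

For the worst-case claim, let $\mathcal G(\pi,\theta)$ be the value of $\sum_t\mathbb Eg_t$ when $\theta^*=\theta$. A policy assigns a distribution on $\mathcal A$ to each of countably many histories, so policies form a compact space in the product topology. Each $\mathcal G(\cdot,\theta)$ is continuous by dominated convergence, since $\mathcal A$ is finite. A random mixture of policies is equivalent to a single policy, simultaneously for all $\theta$: take the conditional law of the action given the history.

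Thus, for finite $\Theta_0\subseteq\Theta$, the vectors $(\mathcal G(\pi,\theta))_{\theta\in\Theta_0}$ form a compact convex set. The finite-dimensional minimax theorem and the Bayesian bound give a policy with $\mathcal G(\pi,\theta)\le\bar G$ on $\Theta_0$. The closed sets $\{\pi:\mathcal G(\pi,\theta)\le\bar G\}$, for $\theta\in\Theta$, therefore have the finite intersection property. By compactness they share a policy, and (3.1) completes the proof. ∎

### A.2 Proof of Theorem 5.3

Lemmas 6.8 and 6.9 give
$$\mathbb E_kZ_k\ge(1-6\delta)\sigma_0\sum_i\Big[\sqrt{T_k}\,\Phi(J_i)-\sqrt{T_{k+1}}\,\mathbb E_k\Phi(J_i')\Big].$$
The prior has Fisher information $\pi^2$ in each coordinate. Every later value is at least $1$, and $\Phi$ is decreasing. Telescoping gives
$$\sum_{k=1}^m\mathbb EZ_k\ge(1-6\delta)\sigma_0p\Big[\sqrt T\,\Phi(\pi^2)-\sqrt{T_{m+1}}\,\Phi(1)\Big].\tag{A.2}$$

We have $TB^{-O(1)}\le J_*\le T-1$. For $C$ large enough, it follows that
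$$\Phi(\pi^2)\ge(1-\delta)\sqrt{\log T},\qquad\Phi(1)\le\sqrt{\log T},\qquad T_{m+1}<\delta^2T+N\le4\delta^2T,$$
and also $1\le\delta\sigma_0\sqrt{T\log T}$. Hence
$$\sum_k\mathbb EZ_k-1\ge(1-10\delta)\sigma_0p\sqrt{T\log T}.$$
Since $\gamma H\sigma_0/(1-\gamma^2)=c_\gamma$, Lemma 6.7 proves the bound on average over the prior. It therefore holds for some $\theta$. ∎

### A.3 Proof of Corollary 5.5

Choose horizons $T^{(j)}\ge B^{C/\eta}$ with $\log T^{(j+1)}/\log T^{(j)}\to\infty$. Run the constructions for these horizons consecutively. Keep the whole history in the state, and carry the current bit and the posterior from each stage to the next. Let $S_j=\sum_{l<j}T^{(l)}$.

The proof above applies to the rounds of stage $j$ with two changes.

1. The initial Fisher information $J_i$ is now random. By (C.2) below, $\mathbb EJ_i\le\pi^2+2S_j/\sigma_0^2$. The function $\Phi$ is convex (Appendix C.4), so $\Phi(\pi^2)$ in (A.2) can be replaced by $\Phi(\pi^2+2S_j/\sigma_0^2)=(1-o(1))\sqrt{\log T^{(j)}}$.
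2. Tilts of later stages add at most $H^2\sup|y_t|\le H$ to the learner's discounted sum in Appendix C.2. This changes $-1$ to $-2$ in Lemma 6.7.

Earlier rounds have $\Delta_t\ge0$, and $S_j=o(T^{(j)})$. The claim follows at $T=S_{j+1}$ for all large $j$. ∎

## Appendix B. Proof of Lemmas in Section 6.1

Transition operators are evaluated at $(s_t,a_t)$ unless stated otherwise.

### B.1 Proof of Lemma 6.1

Let $U_t=V_t-V^*$. Subtracting the Bellman equations for $\theta_t$ and $\theta^*$ gives
$$U_t(s_t)=e_t-g_t+\gamma\mathbb P_{\theta^*}U_t.\tag{B.1}$$
A fresh sample has the same conditional law as $\theta^*$. Therefore $\mathbb EU_1(s_1)=0$ and $\mathbb EU_{t+1}(s_{t+1})=\gamma\mathbb EU_t(s_{t+1})$. Taking expectations in (B.1) and summing gives
$$\sum_t\mathbb Eg_t=\sum_t\mathbb Ee_t+\mathbb EU_{T+1}(s_{T+1}).$$
The last term is at most $H$. ∎

### B.2 Proof of Lemma 6.2

We drop the index $t$. The first-order conditions for $\mu$ and $\Lambda$ are
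$$\mathbb E[f'(D)(\theta-\mu)]=0,\qquad\Gamma=\lambda_0I+\mathbb E\big[f'(D)(\theta-\mu)(\theta-\mu)^\top\big].\tag{B.2}$$
Since $f'\ge\epsilon>0$, the point $\mu$ is a convex combination of points of $\Theta$. Multiplying the second identity by $\Lambda$ and taking the trace gives $\mathbb E[f'(D)D]\le p$. With $u=\langle x,\theta-\mu\rangle$, that identity also gives
$$\epsilon\,\mathbb Eu^2\le\mathbb E[f'(D)u^2]=\|x\|_\Gamma^2-\lambda_0\|x\|_2^2.\tag{B.3}$$
Put $w=\mathbb Ef'(D)=\epsilon+\lambda\mathbb E(D-p)_+$.

Under (I), $f'\ge1$ gives $\mathbb ED\le p$, and hence $w\le1+\eta^2$. By (B.2), $\mathbb Eu=-\mathbb E[(f'(D)-1)u]$. Cauchy–Schwarz gives $|\mathbb Eu|\le\sqrt{w-1}\,\|x\|_\Gamma\le\eta\|x\|_\Gamma$.

Under (II), the inequality $f'(D)D\ge\lambda p(D-p)_+$ gives $\mathbb E(D-p)_+\le1/\lambda=\epsilon p$. Hence $\mathbb ED\le2p$ and $w\le1+\epsilon$. By (B.3), $|\mathbb Eu|\le\epsilon^{-1/2}\|x\|_\Gamma=\beta\|x\|_\Gamma$.

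In both cases, $D^2\le pD+(D-p)_+D$ gives $\lambda\mathbb ED^2\le2p^2+p\le3p^2$. We also record that
$$w\le2,\qquad w+4\lambda/\epsilon\le K.\tag{B.4}$$

Finally, condition on $k(t)=k$, an event determined by the coins alone. Given also the history up to $s_k$, the sample $\theta_k$ has law $\nu_k$. Thus $W_t$ inherits the moment bounds. ∎

### B.3 Proof of Lemma 6.3

Choosing any $\mu\in\Theta$ and $\Lambda=I/(4d)$ shows that $\Psi_t\le p\log(4d)+2$. Dropping the term with $f$ shows that $\Psi_t\ge p\log\lambda_0+p$. So the decrements $I_t=\Psi_t-\mathbb E[\Psi_{t+1}|\mathcal F_t]$ satisfy
$$\sum_t\mathbb EI_t\le pL-2.\tag{B.5}$$

Condition on $\mathcal F_t$ and drop the index on $\mu,\Lambda,\Gamma,\omega$. Fix $h:\mathcal S\to[0,1]$, and put
$$x=x_h(s_t,a_t),\quad n=\|x\|_\Gamma,\quad u=\langle x,\theta^*-\mu\rangle,\quad D=\|\theta^*-\mu\|^2_\Lambda,\quad\xi=h(s_{t+1})-\mathbb P_\mu h .$$
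Let $\sigma^2$ be the variance of $h$ under $\mathbb P_\mu$. We have $|\xi|\le1$, $|u|\le1$ and $\mathbb E[\xi|\theta^*]=u$. The conditional moment $\mathbb E[\xi^2|\theta^*]$ is affine in $\theta^*$ and equals $\sigma^2$ at $\mu$. By (B.2) and the definition of $\omega$,
$$\mathbb E[f'(D)\xi^2]=w\sigma^2,\qquad\mathbb E[\xi^2|\theta^*]\le\sigma^2+\omega\sqrt D.\tag{B.6}$$

For $\alpha\ge0$, let $\mu'=\mu+\alpha\xi\Gamma x$. Then
$$D':=\|\theta^*-\mu'\|_\Lambda^2=D-2\alpha\xi u+\alpha^2\xi^2n^2 .$$
Since $\Psi_{t+1}\le F_{t+1}(\mu',\Lambda)$, the tower property gives $I_t\ge\mathbb E[f(D)-f(D')]$. The derivative $f'$ is $\lambda$-Lipschitz, so
$$f(D')-f(D)\le f'(D)(D'-D)+4\lambda\alpha^2\xi^2u^2+\lambda\alpha^4n^4 .$$
Taking expectations and using (B.3) and (B.6),
$$I_t\ge2\alpha(n^2-\lambda_0d)-\alpha^2n^2w\sigma^2-4\lambda\alpha^2\mathbb E[\xi^2u^2]-\lambda\alpha^4n^4.\tag{B.7}$$
Taking $\alpha=0$ shows that $I_t\ge0$.

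For the first claim, use $w\sigma^2\le1/2$, $\mathbb E[\xi^2u^2]\le n^2/\epsilon$ and $n^2\le w+\lambda_0d\le3$. With $\alpha=1/10$, (B.7) gives $I_t\ge n^2/10-\lambda_0d$. Take the supremum over $h$, sum over $t$, and use (B.5) and $T\lambda_0d\le1$.

For the second claim, suppose $\omega\le\bar\omega$, and take $\alpha=1/(K(\sigma^2+\zeta))\le1/\zeta$. By (B.3), (B.6) and $u^2\le Dn^2$,
$$\mathbb E[\xi^2u^2]\le\sigma^2n^2/\epsilon+\omega n^2\,\mathbb ED^{3/2}.$$
Lemma 6.2 gives $\lambda\mathbb ED^{3/2}\le\lambda(1+\mathbb ED^2)\le4p^2$. By (B.4) and $n\le\omega$, the last three terms subtracted in (B.7) total at most
$$\alpha^2n^2\big(K\sigma^2+16p^2\omega+\omega^2/\zeta^2\big)\le\alpha^2n^2K(\sigma^2+\zeta).$$
Consequently,
$$I_t\ge\frac{n^2}{K(\sigma^2+\zeta)}-\frac2T .$$
Apply this with $h=V_t/H$, use $I_t\ge0$ on the other rounds, and sum using (B.5). ∎

### B.4 Proof of Lemma 6.4

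By Lemma 6.3, the expected number of rounds with $\omega_t>\bar\omega$ is at most $10pL/\bar\omega^2$.

Let $X_t=F_t(\mu_{k(t)},\Lambda_{k(t)})-\Psi_t\ge0$. It vanishes whenever a new sample is drawn. The posterior is a martingale and $F_t$ is affine in it, so
$$\mathbb EX_{t+1}=\gamma(\mathbb EX_t+\mathbb EI_t).$$
By (B.5), $\sum_t\mathbb EX_t\le HpL$. The expected number of rounds with $X_t>\zeta^2$ is therefore at most $HpL/\zeta^2$. It remains to show that $X_t\le\zeta^2$ implies $\|\theta_t-\mu_t\|_{\Lambda_t}\le R_t$.

Use the coordinates $z=\Lambda_t^{1/2}(\theta-\mu_t)$. Pairs $(\mu,\Lambda)$ correspond bijectively to pairs $(A,b)$ with $A\succ0$, through $\|\theta-\mu\|_\Lambda=\|Az-b\|_2$. Up to an additive constant, $F_t$ becomes
$$-2\log\det A+\epsilon\,\mathbb E\|Az-b\|_2^2+\lambda_0\operatorname{tr}(A\Lambda_tA)+\frac\lambda2\,\mathbb E\big(\|Az-b\|_2^2-p\big)_+^2,$$
with expectations under $\nu_t$. All four terms are convex and differentiable, and their sum is minimized at $(I,0)$. The excess over the minimum is thus the sum of their Bregman divergences.

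Let $(A,b)$ correspond to $(\mu_{k(t)},\Lambda_{k(t)})$, and let $\alpha_i$ be the eigenvalues of $A$. Keeping the first two divergences gives
$$\zeta^2\ge X_t\ge2\sum_i(\alpha_i-1-\log\alpha_i)+\epsilon\,\mathbb E\|(A-I)z-b\|_2^2 .$$
Since $2(\alpha-1-\log\alpha)\ge(\alpha-1)^2/\max\{1,\alpha\}^2$, every $\alpha_i$ lies in $[1-\zeta,1+2\zeta]$. Using $\mathbb E\|z\|_2^2\le2p$, we get
$$\|b\|_2\le\zeta/\sqrt\epsilon+2\zeta\sqrt{2p}\le4\zeta\sqrt p.$$
At $\theta=\theta_t$ we have $\|Az-b\|_2=\sqrt{W_t}$. Since $\zeta\le\eta/8$,
$$\|\theta_t-\mu_t\|_{\Lambda_t}\le\frac{\sqrt{W_t}+4\zeta\sqrt p}{1-\zeta}\le R_t.\qquad∎$$

### B.5 Proof of Lemma 6.5

**Step 1: the sampled model is usually accurate.** Let
$$\tau_t=\mathrm{TV}(\mathbb P_{\theta_t},\mathbb P_{\mu_t})+\mathrm{TV}(\mathbb P_{\mu_t},\mathbb P_{\theta^*})\le2,$$
where $\mathrm{TV}$ is total variation distance. On good rounds, $\tau_t\le(R_t+\|\theta^*-\mu_t\|_{\Lambda_t})\,\omega_t$. Lemmas 6.2–6.4 and Cauchy–Schwarz give
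$$\sum_t\mathbb E\tau_t\lesssim\sqrt{TL},\qquad\sum_t\mathbb E[Y_t\tau_t]\le\Big(\sum_t\mathbb EY_t^2\Big)^{1/2}\Big(2\sum_t\mathbb E\tau_t\Big)^{1/2}\lesssim T^{3/4}L^{1/4}.\tag{B.8}$$
Since $|e_t|\le H\tau_t$, Lemma 6.1 yields $\sum_t\mathbb E(|e_t|+g_t)\lesssim\sqrt{TL}$.

By (B.1), $|U_t|\le H$ and Jensen's inequality,
$$\mathbb EU_t(s_t)^2\le\gamma^2\mathbb EU_t(s_{t+1})^2+2H\,\mathbb E(|e_t|+g_t).$$
The sample is kept with probability $\gamma$, so $\mathbb EU_{t+1}(s_{t+1})^2\ge\gamma\mathbb EU_t(s_{t+1})^2$. Summing the two inequalities gives
$$\gamma(1-\gamma)\sum_t\mathbb EU_t(s_{t+1})^2\le H^2+2H\sum_t\mathbb E(|e_t|+g_t).$$
By Cauchy–Schwarz,
$$\sum_t\mathbb E|U_t(s_{t+1})|\lesssim T^{3/4}L^{1/4}.\tag{B.9}$$

**Step 2: two pointwise inequalities.** Put $\bar V_t=V_t-H/2$ and $q_t(s)=[\mathbb P_{\theta_t}\bar V_t](s,\pi_{\theta_t}(s))$. The Bellman equation reads $\bar V_t=\bar r+\gamma q_t$, where $\bar r(s)=r(s,\pi_{\theta_t}(s))-1/2\in[-1/2,1/2]$. Cauchy–Schwarz, with weights $(1-\gamma^2,\gamma^2)$ and $(1-\gamma,\gamma)$ respectively, gives
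$$\bar V_t^2\le v_\gamma+q_t^2,\qquad\bar V_t^2\le(1+\gamma)v_\gamma+\gamma q_t^2.\tag{B.10}$$
A variance is at most the second moment about any point. Hence
$$\sigma_t^2\le\mathbb P_{\mu_t}\big(\bar V_t-q_t(s_t)\big)^2\le\mathbb P_{\theta_t}\bar V_t^2-q_t(s_t)^2+H^2\tau_t.\tag{B.11}$$

**Step 3: the unweighted sum.** By (B.11) and the first inequality in (B.10),
$$\mathbb E\sigma_t^2\le v_\gamma+\mathbb E\bar V_t(s_{t+1})^2-\mathbb E\bar V_t(s_t)^2+2H^2\mathbb E\tau_t .$$
The resampling rule gives
$$\mathbb E\bar V_{t+1}(s_{t+1})^2=\gamma\mathbb E\bar V_t(s_{t+1})^2+(1-\gamma)\mathbb E\big(V^*(s_{t+1})-H/2\big)^2 .$$
The two squares on the right differ by at most $H|U_t(s_{t+1})|$, so
$$\mathbb E\bar V_t(s_{t+1})^2\le\mathbb E\bar V_{t+1}(s_{t+1})^2+\mathbb E|U_t(s_{t+1})|.$$
The sum over $t$ now telescopes, and (B.8) and (B.9) prove the first claim.

**Step 4: the weighted sum.** By (B.11) and the second inequality in (B.10),
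$$\mathbb E[Y_t\sigma_t^2]\le(1+\gamma)v_\gamma\mathbb EY_t+\gamma\mathbb E[Y_tq_t(s_{t+1})^2]-\mathbb E[Y_tq_t(s_t)^2]+2H^2\mathbb E[Y_t\tau_t].$$
When the sample is kept, both $Y_t$ and $q_t$ are unchanged. Therefore
$$\gamma\mathbb E[Y_tq_t(s_{t+1})^2]\le\mathbb E[Y_{t+1}q_{t+1}(s_{t+1})^2].$$
The sum telescopes, leaving a boundary term of at most $H^2\mathbb EY_{T+1}\le2pH^2$. Then (B.8) proves the second claim. ∎

## Appendix C. Proof of Lemmas in Section 6.2

### C.1 Proof of Lemma 6.6

We argue by induction over blocks. Suppose that all earlier transition probabilities are affine in $\theta$ and positive on the cube. The posterior $\nu$ is then the prior times a positive polynomial. So $J_i<\infty$, and $\nu$ vanishes on the boundary of the cube. For Lipschitz $\psi$, integration by parts and Cauchy–Schwarz give
$$\big(\mathbb E_\nu\psi'(\theta_i)\big)^2=\big(\mathbb E_\nu[\psi(\theta_i)\,\partial_i\log\nu]\big)^2\le J_i\,\mathbb E_\nu\psi(\theta_i)^2.\tag{C.1}$$
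Taking $\psi(\theta_i)=\theta_i$ shows that $J_i\ge1$.

Since $J\Phi(J)^2\le J_*$ and $T_{k+1}\ge\delta^2T$,
$$b_i=\sigma_0\Phi(J_i)\sqrt{\frac{J_i}{\delta T_{k+1}}}\le\frac{\sigma_0^2\delta^{5/2}}{4Np},\qquad\kappa_ib_i^2\le\frac{b_i}{2\sqrt\delta}.$$
Using $|\theta_i-\mu_i|\le2$ and $\delta\le1/16$, we obtain
$$|y_t|\le\sum_i\frac{b_i}{\sqrt\delta}\le\frac{\sigma_0^2\delta^2}{4N}.$$
Both untilted probabilities $(1\pm\gamma)/2$ are at least $\sigma_0^2$. Each transition probability is therefore within a factor $1\pm\delta^2/(4N)$ of its untilted value. It is positive, which closes the induction.

For the features, fix a state and an action. Let $x$ be the vector in (6.1), with $x=0$ after block $m$. Let $c\in[0,1]$ be the probability that the next bit is $1$ when $\theta=0$. Both are determined by the state and action. Give the successor with bit $1$ the feature $(x,c)$, the successor with bit $0$ the feature $(-x,1-c)$, and all other states the feature $0$.

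These features reproduce the transitions. If $V$ takes values $V^{(0)},V^{(1)}\in[0,1]$ at the two successors, then
$$\phi_V=\big((V^{(1)}-V^{(0)})x,\ cV^{(1)}+(1-c)V^{(0)}\big).$$
All coordinates lie in $[-1,1]$, so $\|\phi_V\|_2\le\sqrt d$. Likewise $\|(\theta,1)\|_2\le\sqrt d$. ∎

### C.2 Proof of Lemma 6.7

Let $V^0(z)=H/2+(z-1/2)/(1-\gamma^2)$. Direct substitution gives
$$z_t+\gamma\,\mathbb E[V^0(z_{t+1})\mid s_t,a_t,\theta]=V^0(z_t)+\frac{\gamma}{1-\gamma^2}\,y_t .$$
Hence the value of any policy from round $t$ is $V^0(z_t)$ plus $\gamma/(1-\gamma^2)$ times its expected discounted sum of tilts.

To bound $V^*(s_t)$ from below in block $k$, consider the policy that takes the action of largest tilt until the block ends, and the action $0$ afterwards. Summed over the $N$ starting rounds in the block, its discounted tilts equal
$$y_k^*H\sum_{n=1}^N(1-\gamma^n)\ge y_k^*H(N-H)\ge(1-\delta)HNy_k^* .$$
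For $t>mN$, we have $V^*(s_t)=V^0(z_t)$.

The learner's discounted tilts satisfy
$$\sum_{t\le T}\sum_{j\ge0}\gamma^jy_{t+j}=H\sum_{t\le mN}(1-\gamma^t)y_t\le H\sum_{t\le mN}y_t+H^2\sup_t|y_t| .$$
By Lemma 6.6, $H\sup_t|y_t|\le1$. Subtracting and taking expectations proves the lemma. ∎

### C.3 Proof of Lemma 6.8

Fix a coordinate and drop the index $i$ from $J,\kappa,b$. Put
$$u=\theta_i-\mu_i,\qquad G=\frac1{4\kappa J},\qquad h=\mathbb E_k\max_{|x|\le b}(xu-\kappa x^2).$$
Note that $\kappa b^2=G/\delta$.

**The best action.** Let $\psi$ be $u$ clipped to $[-\ell,\ell]$, where $\ell=2\kappa b=(\delta J)^{-1/2}$. The maximum defining $h$ is attained at $x=\psi/(2\kappa)$, and it is at least $\psi^2/(4\kappa)$. Also,
$$\mathbb E_k\psi'=\mathbb E_k\mathbb 1\{|u|<\ell\}\ge1-\delta J\,\mathbb E_k\psi^2\ge0.$$
By (C.1), $J\mathbb E_k\psi^2\ge1-2\delta J\mathbb E_k\psi^2$. It follows that $h\ge(1-2\delta)G$.

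The action grid contains the endpoints $\pm b$. Rounding an interior maximizer loses at most $\kappa b^2/(4Q^2)\le\delta G$. So this coordinate contributes at least $h-\delta G$ to $\mathbb E_ky_k^*$.

**The learner's action.** Let $\nu$ be the posterior at the start of the block. Each transition probability is within a factor $1\pm\delta^2/(4N)$ of a number that does not depend on $\theta$. Thus $|\nu_t/\nu-1|\le\delta^2$ at every round $t$ of the block. Since $\mathbb E_\nu u=0$, this gives $|\mathbb E_{\nu_t}u|\le\delta^2\mathbb E_\nu|u|$.

Choosing $x=b\operatorname{sign}(u)$ in the definition of $h$ shows that $b\,\mathbb E_\nu|u|\le h+G/\delta$. The action $a_t$ is independent of $\theta$ given the history, so
$$\mathbb E_k[x_{t,i}u]\le\delta^2h+\delta G.$$

**Combining the bounds.** Apart from the term $\kappa\,\mathbb E_k\sum_tx_{t,i}^2$, this coordinate contributes to $\mathbb E_kZ_k$ at least
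$$N\big[(1-\delta)(h-\delta G)-\delta^2h-\delta G\big]\ge N\big[(1-2\delta)h-2\delta G\big]\ge(1-6\delta)NG .$$
Finally,
$$NG=\frac{N\sigma_0\Phi(J)}{2\sqrt{T_{k+1}}}\ge\sigma_0\Phi(J)\big(\sqrt{T_k}-\sqrt{T_{k+1}}\big).\qquad∎$$

### C.4 Proof of Lemma 6.9

Let $P_\theta(z)$ be the probability that $z_{t+1}=z$ given the state and action. Bayes' rule gives
$$\partial_i\log\nu_{t+1}=\partial_i\log\nu_t+\partial_i\log P_\theta(z_{t+1}).$$
Given $\theta$, the history and $a_t$, the last term has mean zero and second moment $x_{t,i}^2/(P_\theta(0)P_\theta(1))$. By Appendix C.1, $P_\theta(0)P_\theta(1)\ge(1-\delta)\sigma_0^2$. Squaring, taking expectations and summing over the block gives
$$0\le\mathbb E_kJ_i'-J_i\le\frac{\mathbb E_k\sum_tx_{t,i}^2}{(1-\delta)\sigma_0^2}.\tag{C.2}$$

Next we check that $\Phi$ is convex. By scaling, take $J_*=1$, and put $l(J)=\log(1+1/J)$. The function $\sqrt l$ is convex if $2ll''\ge(l')^2$, which is equivalent to $2(2J+1)l(J)\ge1$. This holds because $l(J)\ge1/(J+1)$.

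For general $J_*$, we also have
$$0<-\Phi'(J)=\frac{J_*}{2J(J+J_*)\Phi(J)}\le\frac1{2J\Phi(J)} .$$
The tangent inequality at $J_i$ and (C.2) now yield
$$\Phi(J_i)-\mathbb E_k\Phi(J_i')\le\frac{\mathbb E_kJ_i'-J_i}{2J_i\Phi(J_i)}\le\frac{\kappa_i\,\mathbb E_k\sum_tx_{t,i}^2}{(1-\delta)\sigma_0\sqrt{T_{k+1}}}.$$
The right side is nonnegative, so $1-\delta$ may be replaced by $1-6\delta$. ∎
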